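# Interior inverse theorems, ridgelet classes, model selection and neural nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the functions that single hidden layer nets with $m$ units approximate in $L_2$ at rate $m^{-\alpha}$ on compact subsets of a domain in $\mathbb R^d$. The activation is $z_+^k$, which includes the step function and the ReLU. Weights and biases are unrestricted, the dimension is fixed, and $0<\alpha<k+1$. The rate holds if and only if the ordered ridgelet coefficients of every smooth localization of the function are $O(i^{-\alpha-1/2})$. The proof rests on a Bernstein inequality that needs no separation of the units and loses no logarithm. For regression with bounded responses and a known design density bounded above and below, a polynomial time thresholding estimator then attains, in the interior, every rate $(\log n/n)^\beta$, $\beta<1$, that penalized least squares over bounded nets attains for the same target. On a cube, a version of it satisfies the model selection risk bound up to the boundary, with $n^\epsilon$ in place of $\log n$.

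## 1. Introduction

Let $\Omega$ be a bounded open set in $\mathbb R^d$, $d\ge2$, scaled to lie in the unit ball, and let $\|\cdot\|$ be the norm of $L_2(\Omega)$. Fix an integer $k\ge0$. The single hidden layer nets with $m$ units are

$$\mathcal F_m=\Big\{\sum_{i=1}^m\lambda_i(a_i\cdot x-b_i)_+^k:\ a_i\in\mathbb R^d,\ b_i,\lambda_i\in\mathbb R\Big\},$$

where $z_+^0=1_{\{z>0\}}$ and $\mathcal F_0=\{0\}$. Write $\sigma_m(f)=\inf_{h\in\mathcal F_m}\|f-h\|$. When the size of a net is selected from $n$ observations by penalized least squares, one aims at a risk bound

$$E\|\hat f-f^*\|^2\le C\min_{m\ge1}\Big\{\sigma_m(f^*)^2+\frac{m\log n}{n}\Big\}.\tag{1}$$

Cheang and Barron [8] study bounds of this kind for bounded step nets. They control the approximation term through the convex hull of the units, which also lets them replace exhaustive search by a greedy algorithm. The hull gives a sufficient condition for one rate. It does not say which targets make the right side of (1) decrease at a given rate, or whether every such rate can be reached without searching over all nets.

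For $d=1$, nets are splines with free knots, and Petrushev [21] identified their approximation classes with Besov spaces. For $d\ge2$ we know of no earlier characterization; see the survey of DeVore, Hanin and Petrova [9]. Sufficient conditions are in Barron [2] and Petrushev [22]. Gribonval *et al* [15] give necessary conditions in terms of ordinary smoothness, which do not match the sufficient ones. Ongie *et al* [19] and Parhi and Nowak [20] use the Radon transform to describe the total weight that a function requires, rather than the number of units. The recent inverse theorems in [17], [18] concern prescribed, quasi-uniform internal parameters.

The closest work is that of Candès. He introduced ridgelets [4], showed that a smoothly windowed half-space has sparse coefficients [5], and proposed ridgelet thresholding as a substitute for fitting nets [6], [7]. Comparing the two methods by expanding a net unit by unit requires a bound on the weights, and it loses a small power of $m$. The obstacle is cancellation: on a bounded set, many large units can add up to a small function.

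We show that cancellation does no harm. Let $\chi$ be smooth with compact support in $\Omega$, and let $c(f)$ be the sequence of ridgelet coefficients of $f$. For every $0<\tau\le2$,

$$\|c(\chi h)\|_{\ell_\tau}\le C\,m^{1/\tau-1/2}\|h\|\qquad\text{for all }h\in\mathcal F_m.\tag{2}$$

This is the inequality that would hold if $\chi h$ had only $m$ nonzero coefficients. We also prove a matching direct theorem. For $f$ compactly supported in $\Omega$ and $0<\alpha<k+1$, the two give

$$\sigma_m(f)=O(m^{-\alpha})\quad\Longleftrightarrow\quad c_i^*(f)=O(i^{-\alpha-1/2}),\tag{3}$$

where $c_1^*\ge c_2^*\ge\cdots$ are the ordered absolute coefficients. For general $f$ the same equivalence holds locally. It fails for $\alpha>k+1$.

Our constants depend on $d$, and we do not characterize behaviour at the boundary of $\Omega$. Section 2 collects the bounds on ridgelets. Inequality (2) is proved in section 3 and the characterization in section 4. Risk bounds are in section 5.

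## 2. A Short Account of Ridgelet Bounds

Write $\mathbb B_s=\{|x|<s\}$, $x=(x',x_d)$ and $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. The letter $N$ denotes an exponent that may be taken as large as we wish, at the cost of a larger constant.

Choose a smooth even $\eta\ge0$, supported in $1/2\le|t|\le2$, with $\sum_{j\in\mathbb Z}\eta(2^{-j}t)^2=1$ for $t\ne0$. Define $\psi$ by $\hat\psi(t)=(|t|/2\pi)^{(d-1)/2}\eta(t)$. The ridgelets and their coefficients are

$$\psi_\gamma(x)=2^{j/2}\psi(\nu\cdot x-\ell),\qquad c_\gamma(f)=\int f\psi_\gamma .$$

Here $\gamma=(i,j,\nu,\ell)$ ranges over $1\le i\le d$, levels $j\ge0$, shifts $\ell\in\mathbb Z$, and vectors $\nu\in\mathbb Z^d$ with $\nu_i=2^j$ and $|\nu|_\infty\le2^{j+1}$. Functions given on $\Omega$ are extended by zero when their coefficients are taken.

**Lemma 1.** For $f\in L_2(\mathbb B_1)$ and $c\in\ell_2$,

$$\|c(f)\|_{\ell_2}\le C\|f\|_{L_2(\mathbb B_1)},\qquad\Big\|\sum c_\gamma\psi_\gamma\Big\|_{L_2(\mathbb B_1)}\le C\|c\|_{\ell_2}.\tag{4}$$

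There are fixed numbers $\zeta_\gamma\in[0,1]$ and a fixed $\kappa\in C_c^\infty(\mathbb R^d)$ such that

$$f=\sum_\gamma\zeta_\gamma c_\gamma(f)\psi_\gamma+\kappa*f\quad\text{on }\mathbb B_1.\tag{5}$$

**Proof.** Poisson summation gives

$$\sum_\ell\psi(u-\ell)\psi(v-\ell)=\frac1{2\pi}\int\hat\psi(t)^2e^{it(u-v)}dt.$$

Hence $\sum_\ell c_\gamma(f)^2=(2^j/2\pi)\int\hat\psi(t)^2|\hat f(t\nu)|^2dt$. Take $i=d$, so that $\nu=(\nu',2^j)$, and let $\tilde f$ be the Fourier transform in $x_d$ alone. For $1/2\le|t|\le2$, Parseval's identity for Fourier series gives

$$\sum_{\nu'}|\hat f(t\nu',2^jt)|^2\le C\int|\tilde f(x',2^jt)|^2dx'.$$

Integrating in $t$ and summing in $j$ proves the first part of (4). The second is its dual.

Choose smooth even functions $\zeta_i\ge0$ on $\mathbb R^d\setminus\{0\}$, homogeneous of degree zero and summing to one, with $\zeta_i$ supported in $|\xi|_\infty\le2|\xi_i|$. Set $\zeta_\gamma=\zeta_i(\nu)$. The terms of the series in (5) with $i=d$ and level $j$ act by convolution with

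$$\frac{2^j}{2\pi}\int\hat\psi(t)^2\sum_{\nu'}\zeta_d(2^{-j}\nu',1)\,e^{it(\nu'\cdot z'+2^jz_d)}dt.$$

For $|z|\le3$ we have $|tz'|\le6<2\pi$. By Poisson summation, replacing the sum over $\nu'$ by an integral therefore changes this kernel, and each of its derivatives, by $O(2^{-jN})$. The substitution $\xi=t(\nu',2^j)$ shows that the new kernel has Fourier transform $\eta(2^{-j}\xi_d)^2\zeta_d(\xi)$.

These multipliers, summed over $i$ and $j\ge0$, equal one for $|\xi|_\infty\ge2$. So the series differs from $f$ by convolution with a kernel that is smooth on $\mathbb B_3$. Only its values on $\mathbb B_2$ are used, and we cut it off outside. ∎

We also need test functions concentrated near one hyperplane. Let $\mathcal W=S^{d-1}\times\mathbb R$, with the product metric, where $w=(\omega,b)$ stands for the hyperplane $\omega\cdot x=b$. Put $\rho(t)=t^k\operatorname{sgn}t$ and

$$Tg(w)=\int g(x)\rho(\omega\cdot x-b)\,dx.$$

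For each $j\ge0$, let $\mathcal Q_j$ be the balls in $\mathcal W$ of radius $r_j=2^{-j}$ centred at the points of a maximal $r_j/2$-separated set. We call them *cells* of level $j$, and write $w_Q=(\omega_Q,b_Q)$ for the centre of $Q$.

Fix $0<r\le1$ and $w_0=(\omega_0,b_0)$ with $|b_0|\le2$. Rotate coordinates so that $\omega_0$ is the last basis vector, and set

$$y(w)=\frac1r\Big(-\frac{\omega'}{\omega_d},\ \frac b{\omega_d}-b_0\Big),\qquad\Delta(w)=1+\frac{\operatorname{dist}(w,\{w_0,-w_0\})}{r}.$$

For $|b|\le5$ we have $|\omega_d|^{-1}\le1+r|y|$ and $\Delta\le C(1+|y|)$. The derivatives of $ry$ are bounded by constants times powers of $|\omega_d|^{-1}$. Thus, if a function $U$ and its derivatives up to order $i$ are at most $\epsilon(1+|y|)^{-N'}$, with $N'$ large enough in terms of $i$ and $N$, then

$$r^i\big|\nabla_w^i[\rho(\omega_d)U(y)]\big|\le C\epsilon\,\Delta(w)^{-N}\qquad(|b|\le5).\tag{6}$$

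Call a family of functions $G(x',t)$ *admissible* if it is bounded in each Schwartz seminorm, its members vanish for $|x'|>1$, and their Fourier transforms $\tilde G(x',s)$ in $t$ vanish on a common neighbourhood of $s=0$. Fix a radial $\chi_1\in C_c^\infty(\mathbb B_4)$ equal to one on $\mathbb B_3$. With $G$ we associate

$$U(y)=\int G(x',y'\cdot x'+y_d)\,dx',\qquad g(x)=\frac{(-1)^{k+1}}{2\,k!}\,r^{k+1/2}\,\partial_d^{k+1}\Big[\chi_1(x)G\Big(x',\frac{x_d-b_0}r\Big)\Big].$$

We call $g$ a *plate* at $(w_0,r)$.

**Lemma 2.**

(a) The map $G\mapsto U$ takes admissible families onto the bounded families of Schwartz functions whose Fourier transforms are supported in $|\xi'|\le|\xi_d|$ and vanish on a common neighbourhood of the origin.

(b) The function $u=r^{-k-1/2}Tg$ vanishes for $|b|\ge4$. Uniformly over an admissible family, and for each $i$,

$$\big|\nabla^i[u-\rho(\omega_d)U(y)]\big|\le Cr^N,\qquad r^i|\nabla^iu|\le C\Delta^{-N}.\tag{7}$$

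(c) For each cell $Q\in\mathcal Q_j$, $j\ge0$, with $|b_Q|\le2$, let $g_Q$ be a plate at $(w_Q,r_j)$, all from one admissible family. Then $\sum_Q\langle h,g_Q\rangle^2\le C\|h\|_{L_2(\mathbb B_4)}^2$ for every $h$.

**Proof.** Fourier inversion in $t$ and the substitution $\xi=s(x',1)$ give

$$\hat U(\xi)=(2\pi)^{d-1}|\xi_d|^{1-d}\,\tilde G(\xi'/\xi_d,\xi_d).$$

This formula can be solved for $\tilde G$, and (a) follows.

Let $\mathcal R$ be the Radon transform and $G_r(x)=G(x',(x_d-b_0)/r)$. Since $\rho^{(k+1)}=2\,k!\,\delta_0$, we have $u=\omega_d^{k+1}\mathcal R(\chi_1G_r)$, which vanishes for $|b|\ge4$. Also $\omega_d^{k+1}\mathcal RG_r=\rho(\omega_d)U(y)$. The function $(1-\chi_1)G_r$ is supported where $|x_d-b_0|\ge1/2$, so it is $O(r^N)$ in each Schwartz seminorm. This proves the first bound in (7), and (6) gives the second.

For (c), take a finite sum $g=\sum t_Qg_Q$. Let $v_j$ be the level $j$ part of $Tg$, and let $\epsilon_j^2=\sum_{Q\in\mathcal Q_j}t_Q^2$. Put $s=k+(d+1)/2$. Because $\partial_b^{k+1}Tg$ is a constant multiple of $\mathcal Rg$, Plancherel's formula in polar coordinates gives

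$$\|g\|_{L_2(\mathbb R^d)}=C\,\big\||\partial_b|^sTg\big\|_{L_2(\mathcal W)}.$$

By (7), $\||\partial_b|^iv_j\|_{L_2(\mathcal W)}\le Cr_j^{s-i}\epsilon_j$ for integers $i\ge0$, and so for real $i\ge0$ by Hölder's inequality. Using $i=s+1$ on the coarser level and $i=s-1$ on the finer one,

$$\big|\langle|\partial_b|^sv_j,|\partial_b|^sv_{j'}\rangle\big|\le C2^{-|j-j'|}\epsilon_j\epsilon_{j'}.$$

Hence $\|g\|^2_{L_2(\mathbb R^d)}\le C\sum t_Q^2$, and (c) is the dual statement. ∎

## 3. An Inverse Bound

**Theorem 1.** Let $\chi\in C_c^\infty(\Omega)$ and $0<\tau\le2$. Then (2) holds for all $m\ge1$. The constant depends only on $d,k,\tau,\Omega$, a compact subset of $\Omega$ supporting $\chi$, and bounds on the derivatives of $\chi$.

We regard the net as a measure on $\mathcal W$. By Lemma 2(a), plates detect only a cone of frequencies of this measure. If the measure is concentrated in a few small cells, the cone still determines its size, by an uncertainty principle like that of Donoho and Stark [13]. If it is spread over many small cells, then for small $\tau$ these cells contribute much more to an $\ell_\tau$ sum than the large cell containing them. Either way we obtain an inequality whose error term can be absorbed.

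**Proof.** By (4) and Hölder's inequality between $\ell_\tau$ and $\ell_2$, it suffices to treat

$$0<\tau\le\frac1{2(k+d+1)}.\tag{8}$$

In particular $(x+y)^\tau\le x^\tau+y^\tau$ for $x,y\ge0$.

*Step 1: local sizes.* A net $h\in\mathcal F_m$ is defined on all of $\mathbb R^d$. Since $2z_+^k=z^k+\rho(z)$ for $z\neq0$, almost everywhere

$$h(x)=P(x)+\int\rho(\omega\cdot x-b)\,\mu(dw).$$

Here $P$ is a polynomial of degree at most $k$, and $\mu$ is a signed measure with at most $2m$ atoms and $\mu(\{-w\})=(-1)^{k+1}\mu(\{w\})$. Plates annihilate $P$, so $\langle h,g\rangle=\mu(Tg)$.

For a cell $Q$ of radius $r$ and $u\in C^{k+1}(\mathcal W)$, define

$$\|u\|_Q=\max_{i\le k+1}r^i\sup_Q|\nabla^iu|,\qquad M_Q=r^{k+1/2}\sup\{|\mu(u)|:\operatorname{supp}u\subset Q,\ \|u\|_Q\le1\}.$$

A smooth partition of unity subordinate to $\mathcal Q_j$ gives, for every $u$ and $j$,

$$r_j^{k+1/2}|\mu(u)|\le C\sum_{Q\in\mathcal Q_j}\|u\|_QM_Q.\tag{9}$$

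Let $F$ be a large power of two, to be fixed in Step 4. Put $H=F^{k+3}$ and $R=H^2$, and let $j_0$ be sufficiently large in terms of $F$. Until $F$ is fixed, constants $C$ are independent of $F$ and $j_0$, whereas $C_F$ may depend on them. Define

$$\Sigma_s(h)=\sum_{j\ge j_0}\ \sum_{Q\in\mathcal Q_j,\ |b_Q|\le s}M_Q^\tau.$$

Each level has at most $Cm$ nonzero terms. If $|\mu|$ is the total variation of $\mu$, it follows that

$$\Sigma_s(h)\le Cm|\mu|^\tau<\infty.\tag{10}$$

In the next two steps we prove

$$\Sigma_2(h)\le C_F\,m^{1-\tau/2}\|h\|_{L_2(\mathbb B_4)}^\tau+CF^{-\tau/2}\,\Sigma_5(h).\tag{11}$$

*Step 2: all but $C_Fm$ cells contribute little.* Consider a cell $Q$ of level $j$ and radius $r$ that occurs in $\Sigma_2$. Call it *exceptional* if $j<j_0+\log_2R$, or if two atoms within $10Rr$ of $w_Q$ are at least $r/R$ apart.

There are at most $C_Fm$ exceptional cells. This is the usual count for well-separated pairs [3], and we give the argument. The first condition accounts for at most $C_F$ cells. For the second, choose nested maximal $2^{-i}$-separated subsets of the atoms, $i\in\mathbb Z$. At separation $r/(4R)$ the two atoms have distinct representatives, within $11Rr$ of $w_Q$. These cannot both be present at separation $32Rr$. So one of them enters the nested sets between those two scales, and we charge $Q$ to it. An atom enters only once, and hence receives at most $C_F$ charges.

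Now suppose $Q$ is not exceptional and contains an atom $w_1$. All atoms within $10Rr$ of $w_Q$ then lie within $r/R$ of $w_1$. Let $u$ be supported in $Q$ with $\|u\|_Q\le1$, and let $q$ be its Taylor polynomial of degree $k$ in normal coordinates at $w_1$. Take standard cutoffs $\theta^+,\theta^-$ about $w_1$, of radii $Rr$ and $2r/R$, each equal to one on the ball of half its radius. Then

$$\mu(u)=\mu(\theta^+q)+\mu(\theta^-(u-q)).$$

On cells $Q^+$ of radius $Rr$ we have $\|\theta^+q\|_{Q^+}\le CR^k$. On cells $Q^-$ of radius $r/R$ we have $\|\theta^-(u-q)\|_{Q^-}\le CR^{-k-1}$. Applying (9) at these two levels gives

$$M_Q\le CR^{-1/2}\Big(\sum M_{Q^+}+\sum M_{Q^-}\Big),$$

where the sums are over the cells meeting the supports of $\theta^+$ and $\theta^-$ respectively.

Each $Q^-$ is used by at most $C$ cells $Q$. So is each $Q^+$: if two nonexceptional cells use it, their atoms are within $4Rr$ of each other, and therefore within $r/R$. The nonexceptional cells thus contribute at most $CR^{-\tau/2}\Sigma_5(h)$ to $\Sigma_2(h)$.

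*Step 3: testing a cell with a plate.* Let $Q$ be any cell in $\Sigma_2$, of level $j$ and radius $r$. Use the coordinates $y$ of section 2 at $(w_Q,r)$, and write

$$\Lambda(V)=r^{k+1/2}\mu\big(\rho(\omega_d)V(y)\big).$$

By the symmetry of $\mu$, the halves $\omega_d>0$ and $\omega_d<0$ contribute equally to $\Lambda$. Near $w_Q$, the map $w\mapsto ry$ and its inverse have bounded derivatives. So there is a function $V$, supported in a fixed ball $|y|\le C_0$, with $\|V\|_{C^{k+1}}\le C$ and $M_Q\le|\Lambda(V)|$.

Fix a smooth $\theta(y)$, equal to one for $|y|\le2C_0$ and zero for $|y|\ge3C_0$. For $L\in\{1,F,R\}$, let $\mathcal A_L$ be the cells of radius $r/L$ that meet $\{\omega_d>0,\ |y|\le3C_0\}$. There are at most $CL^d$ of them. Put $S_L=\sum_{Q'\in\mathcal A_L}M_{Q'}^\tau$.

Select the $H$ cells of $\mathcal A_R$ with the largest values of $M_{Q'}$. Every other cell of $\mathcal A_R$ has $M_{Q'}^\tau\le S_R/H$. On a selected cell, $y_d$ ranges over an interval of length at most $C/R$. Mollifying the indicator of a neighbourhood of these intervals gives a function $v(y_d)$ that equals one on all the selected cells and satisfies

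$$|v^{(i)}|\le C_iR^i\quad(i\ge0),\qquad\int|v|\le CH/R=C/H.$$

We now separate frequencies, using dilates of fixed smooth compactly supported multipliers. Let $V_1$ be the part of $V$ given by a multiplier equal to one for $|\xi|\le F/2$ and zero for $|\xi|\ge F$. Let $v_1$ be the part of $v$ given by a multiplier equal to one on $[-2F,2F]$. Put $U=V_1(v-v_1)$. Then

$$V=\theta(V-V_1)+\theta V_1(1-v)+\theta V_1v_1+\theta U.\tag{12}$$

We bound $\Lambda$ on each of the four terms.

For $i\le k+1$, Taylor's formula gives $|\nabla^i(V-V_1)|\le CF^{i-k-1}$. By (9) at radius $r/F$,

$$|\Lambda(\theta(V-V_1))|^\tau\le C\big(F^{k+1/2}F^{-k-1}\big)^\tau S_F=CF^{-\tau/2}S_F.$$

The second term vanishes on the selected cells and has norm at most $C$ on the other cells of $\mathcal A_R$. By (9) at radius $r/R$, and by (8),

$$|\Lambda(\theta V_1(1-v))|^\tau\le CR^{(k+1/2+d)\tau}S_R/H\le CR^{-\tau/2}S_R.$$

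For $i\le k+1$ we have $|v_1^{(i)}|\le CF^{i+1}\int|v|\le C/F$. By (9) at radius $r$,

$$|\Lambda(\theta V_1v_1)|^\tau\le CF^{-\tau}S_1.$$

For the last term, note that $\hat U$ is supported in $\{|\xi'|\le F\le|\xi_d|\}$, and that $U$ belongs to a bounded family of Schwartz functions depending only on $F$. Lemma 2(a) supplies a corresponding plate $g_Q$. The difference

$$D=r^{-k-1/2}Tg_Q-\rho(\omega_d)(\theta U)(y)$$

is supported in $|b|\le4$. By (7), it equals $\rho(\omega_d)((1-\theta)U)(y)$ up to an error whose $C^{k+1}$ norm is at most $C_Fr^{N+1}$.

For $|y|\ge2C_0$, the derivatives of $V_1$ are $O((F|y|)^{-N'})$ for every $N'$. Those of $v-v_1$ up to order $k+1$ are at most $CR^{k+1}$, a fixed power of $F$. Hence (6) applies to $(1-\theta)U$ with $\epsilon=C/F$. Taking $j_0$ large enough to absorb the error $C_Fr^{N+1}$, we obtain

$$\|D\|_{Q'}\le CF^{-1}\Delta(w_{Q'})^{-N}\qquad(Q'\in\mathcal Q_j).$$

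Here we fix $N>d/\tau$. One more use of (9) gives

$$|\Lambda(\theta U)|^\tau\le|\langle h,g_Q\rangle|^\tau+CF^{-\tau}\sum_{Q'\in\mathcal Q_j,\ |b_{Q'}|\le5}\Delta(w_{Q'})^{-N\tau}M_{Q'}^\tau.$$

Add the four bounds and sum over the exceptional cells $Q$. A given cell lies in $\mathcal A_L$ for at most $C$ choices of $Q$. For given $Q'$, the weights $\Delta(w_{Q'})^{-N\tau}$ have bounded sum over the cells $Q$ of the same level. Therefore

$$\sum_{\text{exceptional}}M_Q^\tau\le\sum_{\text{exceptional}}|\langle h,g_Q\rangle|^\tau+CF^{-\tau/2}\Sigma_5(h).$$

The first sum on the right has at most $C_Fm$ terms. By Hölder's inequality and Lemma 2(c), it is at most $C_Fm^{1-\tau/2}\|h\|^\tau_{L_2(\mathbb B_4)}$. With Step 2, this proves (11).

*Step 4: absorption.* The last term in (11) involves more hyperplanes than the left side. We remove it by rescaling, a device used by Simon [23] for elliptic equations.

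Let $z$ range over a finite $1/4$-net of $\overline{\mathbb B}_5$, and put $h_z(x)=h(z+x/2)$. This is again in $\mathcal F_m$. Its measure is $2^{-k}$ times the image of $\mu$ under

$$(\omega,b)\mapsto(\omega,\,2(b-\omega\cdot z)).$$

These maps and their inverses have uniformly bounded derivatives.

For a cell $Q$ with $|b_Q|\le5$, choose $z$ within $1/4$ of $b_Q\omega_Q$. The image of $Q$ meets at most $C$ cells $Q'$ of the same level, all with $|b_{Q'}|\le2$. By (9), $M_Q(h)\le C\sum M_{Q'}(h_z)$, and each pair $(z,Q')$ is used at most $C$ times. So $\Sigma_5(h)\le C\max_z\Sigma_2(h_z)$, with $C$ independent of $j_0$. By (11),

$$\Sigma_5(h)\le C_F\,m^{1-\tau/2}\|h\|^\tau_{L_2(\mathbb B_7)}+C_1F^{-\tau/2}\max_z\Sigma_5(h_z).$$

Fix $F$ so that $C_1F^{-\tau/2}2^{d\tau/2}\le1/2$, and iterate. After $i$ steps the nets have the form $h(z+2^{-i}x)$ with $|z|\le10(1-2^{-i})$. Their norms on $\mathbb B_7$ are at most $2^{id/2}\|h\|_{L_2(\mathbb B_{10})}$. Their measures have total variation at most $|\mu|$, so the remainder tends to zero by (10). Summing the geometric series,

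$$\Sigma_5(h)\le C\,m^{1-\tau/2}\|h\|^\tau_{L_2(\mathbb B_{10})}.\tag{13}$$

*Step 5: the ridgelet coefficients.* By a finite partition of unity, we may assume that $\chi$ is supported in a ball whose tenfold enlargement lies in $\Omega$. Translate and dilate this ball to $\mathbb B_1$. Up to bounded factors, a ridgelet of level $j$ becomes

$$s^{-1/2}\psi\big((\omega_\gamma\cdot x-b_\gamma)/s\big),\qquad s\asymp r_j.$$

Each cell of level $j$ contains at most $C$ of the points $w_\gamma=(\omega_\gamma,b_\gamma)$ of that level.

If $|b_\gamma|>2$, the decay of $\psi$ bounds the coefficient by $C(r_j/|b_\gamma|)^N\|h\|_{L_2(\mathbb B_1)}$. There are boundedly many indices with $|b_\gamma|\le2$ and $j<j_0$. These two groups contribute at most $C\|h\|^\tau_{L_2(\mathbb B_1)}$ to $\sum|c_\gamma(\chi h)|^\tau$.

For any other index, rotate $\omega_\gamma$ to the last basis vector. Replace $\chi$ by its Taylor polynomial of high degree in $x_d$ about $b_\gamma$. This changes $\chi\psi_\gamma$ by $O(r_j^N)$ uniformly. The Fourier transform of $t^i\psi(t)$ vanishes near zero, so this function is the $(k+1)$st derivative of a Schwartz function with the same spectrum. Inserting the cutoff $\chi_1$ costs another $O(r_j^N)$. Thus $\chi\psi_\gamma$ differs by $O(r_j^N)$ in $L_2(\mathbb B_4)$ from a plate at $(w_\gamma,r_j)$, and these plates come from one admissible family. By (7) and (9),

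$$|c_\gamma(\chi h)|\le C\sum_{Q\in\mathcal Q_j,\ |b_Q|\le5}\big(1+2^j\operatorname{dist}(w_Q,\pm w_\gamma)\big)^{-N}M_Q+Cr_j^N\|h\|_{L_2(\mathbb B_4)}.$$

Take $\tau$th powers with $N\tau>d$, sum over $\gamma$, and apply (13). ∎

## 4. The Approximation Classes

Put $e_0(f)=\|f\|$, and for $m\ge1$ let

$$e_m(f)=\Big(\sum_{i>m}c_i^*(f)^2\Big)^{1/2}.$$

Unlike $\sigma_m(f)$, this quantity is found by sorting fixed linear functionals of $f$.

**Theorem 2.** Let $f\in L_2(\Omega)$ and $m\ge1$. For $\chi\in C_c^\infty(\Omega)$ and every $\beta>0$,

$$m^\beta e_m(\chi f)\le C\max_{0\le i\le m}(i+1)^\beta\sigma_i(f).\tag{14}$$

For $0<\beta<k+1$,

$$m^\beta\sigma_m(f)\le C\max_{0\le i\le m}(i+1)^\beta e_i(f).\tag{15}$$

The constants do not depend on $f$ or $m$.

**Proof.** Let $L$ be the maximum in (14), and let $2^J\le m<2^{J+1}$. For $0\le l\le J$ choose $h_l\in\mathcal F_{2^l}$ with $\|f-h_l\|\le2L2^{-l\beta}$, and put $h_{-1}=0$. Take $\tau\le1$ with $1/\tau-1/2>\beta$. Theorem 1, applied to each $h_l-h_{l-1}$, gives

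$$\|c(\chi h_J)\|_{\ell_\tau}^\tau\le CL^\tau\sum_{l\le J}2^{l(1-\tau/2-\beta\tau)}\le CL^\tau m^{1-\tau/2-\beta\tau}.$$

Deleting the $m$ largest entries of a sequence $c$ leaves $\ell_2$ norm at most $m^{1/2-1/\tau}\|c\|_{\ell_\tau}$. So $e_m(\chi h_J)\le CLm^{-\beta}$. By (4), passing from $h_J$ to $f$ adds at most $C\|f-h_J\|$. This proves (14).

For (15), choose $p\le1$ with $\beta<1/p-1/2<k+1$. Let $Z$ be the cardinal B-spline of degree $k$, and let $\Phi$ consist of the functions

$$\pm s^{-1/2}Z\big((\omega\cdot x-b)/s\big),\qquad s>0,\ (\omega,b)\in\mathcal W.$$

Each is a net with $k+2$ units and norm at most $C$. Suppose $g=\sum t_i\varphi_i$ with $\varphi_i\in\Phi$. After the $m$ largest coefficients are removed, the rest have $\ell_1$ norm at most $m^{1-1/p}\|t\|_{\ell_p}$. Maurey's lemma [2] says that a point in the closed convex hull of vectors of norm at most $C$ is within $2C/\sqrt m$ of a convex combination of $m$ of them. As in DeVore and Temlyakov [11], it follows that

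$$\sigma_{2(k+2)m}(g)\le Cm^{1/2-1/p}\|t\|_{\ell_p}.\tag{16}$$

Next let $\phi$ be a function on $\mathbb R$ with $|\phi^{(i)}(t)|\le(1+|t|)^{-2/p}$ for $i\le k+1$. Its local spline quasi-interpolant on the knots $2^{-l}\mathbb Z$ has error at most $C2^{-l(k+1)}(1+|t|)^{-2/p}$. The B-spline coefficients of a spline are bounded by a constant times its local supremum. Both facts are in [10, Chapter 5]. Telescoping in $l\ge0$ therefore expands $\phi$ in the functions $2^{l/2}Z(2^lt-i)$, with coefficients at most

$$C2^{-l(k+3/2)}(1+2^{-l}|i|)^{-2/p}.$$

These have bounded $\ell_p$ norm, because $p(k+3/2)>1$.

Consequently every ridgelet has an expansion in $\Phi$ of bounded $\ell_p$ norm. The function $\kappa*f$ has one of norm at most $C\|f\|$. To see this, expand it in a Fourier series on a fixed large cube. The coefficient at frequency $\xi$ is $O((1+|\xi|)^{-N}\|f\|)$. On $\mathbb B_1$, the corresponding sine and cosine are ridge functions with compactly supported profiles, whose expansions have norm $O((1+|\xi|)^{k+1})$.

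Now let $L$ be the maximum in (15). For $i\le m$,

$$c_i^*(f)\le Ci^{-1/2}e_{\lfloor i/2\rfloor}(f)\le CLi^{-\beta-1/2}.$$

Form $g$ from (5) by keeping $\kappa*f$ and the $m$ terms with the largest $|c_\gamma(f)|$. By (4), $\|f-g\|\le CLm^{-\beta}$. Also $g$ has an expansion in $\Phi$ of $\ell_p$ norm at most $CLm^{1/p-1/2-\beta}$. So (16) gives $\sigma_{2(k+2)m}(f)\le CLm^{-\beta}$. Replacing $m$ by $\lfloor m/(2k+4)\rfloor$, and using $\sigma_m(f)\le\|f\|$ for small $m$, proves (15). ∎

**Corollary.** Let $0<\alpha<k+1$ and $f\in L_2(\Omega)$.

(a) Suppose $f$ has compact support in $\Omega$. For $0<q\le\infty$, the sequence $(2^{l\alpha}\sigma_{2^l}(f))_{l\ge0}$ is in $\ell_q$ if and only if $(2^{l\alpha}e_{2^l}(f))_{l\ge0}$ is. In particular (3) holds. Moreover $\sigma_m(f)\asymp m^{-\alpha}$ if and only if $e_m(f)\asymp m^{-\alpha}$.

(b) For general $f$, the following are equivalent.

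1. Each point of $\Omega$ has a neighbourhood on which nets approximate $f$ in $L_2$ at rate $O(m^{-\alpha})$.
2. $c_i^*(\chi f)=O(i^{-\alpha-1/2})$ for every $\chi\in C_c^\infty(\Omega)$.
3. Nets approximate $f$ in $L_2$ at rate $O(m^{-\alpha})$ on every compact subset of $\Omega$.

**Proof.** For (a), take $\chi=1$ on the support of $f$ and $\alpha<\beta<k+1$. By Theorem 2, each weighted sequence is bounded by a constant times the convolution of the other with $2^{-l(\beta-\alpha)}$, plus $C2^{-l(\beta-\alpha)}\|f\|$. This preserves $\ell_q$. The conditions $e_m=O(m^{-\alpha})$ and $c_i^*=O(i^{-\alpha-1/2})$ are equivalent, which gives (3).

If $e_m\asymp m^{-\alpha}$, then (14) at $Lm$, together with the upper bound on $\sigma_i$ just proved, gives

$$(Lm)^{\beta-\alpha}\le C\max\{m^{\beta-\alpha},\,(Lm)^\beta\sigma_m\}.$$

A large fixed integer $L$ yields the lower bound on $\sigma_m$. The converse follows in the same way from (15).

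In (b), a finite partition of unity and (14) show that 1 implies 2. Inequality (15), applied to $\chi f$ with $\chi=1$ on the compact set, shows that 2 implies 3. Clearly 3 implies 1. ∎

**Remark.** Condition 2 does not involve $k$, and it is preserved when $f$ is multiplied by a smooth function. So, locally, step nets and ReLU nets approximate exactly the same functions at each rate $\alpha<1$. For $\alpha<k+1$, approximability is preserved by smooth multipliers, although the product of a net and a smooth function is generally not a net.

The range of $\alpha$ cannot extend past $k+1$. A nonzero $f\in C_c^\infty(\Omega)$ has rapidly decreasing coefficients. But there is a box on which $|\partial_d^{k+1}f|$ is bounded below. On each vertical segment of that box a net has at most $m+1$ polynomial pieces of degree $k$, so $\sigma_m(f)\ge cm^{-k-1}$.

## 5. Application to Estimation with Neural Nets

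Let $(X_i,Y_i)_{i=1}^n$, $n\ge3$, be independent copies of $(X,Y)$, with $|Y|\le B$ and $B\ge1$. The target is $f^*(x)=E[Y|X=x]$. Suppose $X$ has a known density $p$ on $\Omega$, with $0<p_0\le p\le p_1$. Put $\delta_n=(\log n)/n$. Constants may now depend on $B,p_0,p_1$.

We compare two estimators. For the first, let $\mathcal F_m'\subset\mathcal F_m$ be any nonempty classes of functions bounded by $B$ on $\Omega$, such as those in [8]. Let $\hat f$, with $\hat m$ units, be a measurable minimizer of

$$\frac1n\sum_{i=1}^n(Y_i-h(X_i))^2+Km\delta_n\qquad\text{over }m\ge1,\ h\in\mathcal F_m'.$$

Fitting step or ReLU nets of a given width to arbitrary data is NP-hard already for $d=2$ (Froese and Hertrich [14]).

The second estimator thresholds empirical coefficients, following Donoho and Johnstone [12] and Candès [7]. Fix $\chi\in C_c^\infty(\Omega)$ and put $\lambda=\delta_n$. For the $O(n^d)$ indices with $2^j\le1/\lambda$ and $|\ell|\le|\nu|+n$, let

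$$\bar c_\gamma=\frac1n\sum_{i=1}^n\frac{Y_i\chi(X_i)\psi_\gamma(X_i)}{p(X_i)},\qquad\tilde c_\gamma=\bar c_\gamma1_{\{|\bar c_\gamma|>K'\sqrt\lambda\}}.$$

Set $\tilde c_\gamma=0$ for the other indices, and define

$$\tilde f_\chi=\sum_\gamma\zeta_\gamma\tilde c_\gamma\psi_\gamma+\frac1n\sum_{i=1}^n\frac{Y_i\chi(X_i)}{p(X_i)}\kappa(\cdot-X_i).$$

This needs $O(n^{d+1})$ evaluations of $\psi$ and no optimization. It is not itself a member of $\mathcal F_m$.

**Theorem 3.** Under these assumptions, let $K$ and $K'$ be sufficiently large constants, not depending on $f^*$. Let $\alpha>0$ and $\beta=2\alpha/(2\alpha+1)$. Then each of the following statements implies the next.

1. $E\|\hat f-f^*\|^2=O(\delta_n^\beta)$.
2. $\sigma_m(f^*)=O(m^{-\alpha})$.
3. $E\|\tilde f_\chi-\chi f^*\|^2=O(\delta_n^\beta)$.

**Proof.** The first implication is a maxiset argument of the type in Autin *et al* [1]. Let $g_h=(Y-h(X))^2-(Y-f^*(X))^2$. Write $Pg_h=\int(h-f^*)^2p$ for its mean and $P_ng_h$ for its sample mean. An inequality of Lee, Bartlett and Williamson [16, Theorem 11.4] gives

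$$\Pr\{Pg_h>2P_ng_h+t\text{ for some }h\in\mathcal F_m'\}\le14\,\mathcal N_m\Big(\frac t{80B}\Big)e^{-nt/(5136B^4)},$$

where $\mathcal N_m$ is the largest empirical $l_1$ covering number of $\mathcal F'_m$ on $n$ points. On $n$ points, $m$ units have at most $(n+1)^{(d+1)m}$ activation patterns. For each pattern the nets lie in a linear space of dimension at most $Cm$. So $\mathcal N_m(t/80B)\le n^{Cm}$ for $t\ge1/n$.

Put $\epsilon=K\delta_n$ and

$$I(\epsilon)=\inf\{Pg_h+\epsilon m:\ m\ge1,\ h\in\mathcal F_m'\}.$$

Choose $h_0\in\mathcal F'_{m_0}$ within a factor two of this infimum. For large $K$, each of the following has probability at least $3/4$:

- $Pg_h\le2P_ng_h+\epsilon m$ for all $m$ and $h\in\mathcal F_m'$, by a union bound;
- $P_ng_{h_0}\le2Pg_{h_0}+\epsilon$, by Chebyshev's inequality, since $\operatorname{Var}g_h\le16B^2Pg_h$;
- $Pg_{\hat f}\le C\epsilon^\beta$, by statement 1 and Markov's inequality.

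For a sample with all three properties,

$$\epsilon\hat m\le Pg_{\hat f}+\epsilon\hat m\le2(P_ng_{\hat f}+\epsilon\hat m)\le2(P_ng_{h_0}+\epsilon m_0)\le8I(\epsilon).$$

Hence $I(\epsilon/L)\le C\epsilon^\beta+8I(\epsilon)/L$ for every $L\ge1$. Since $I$ is nondecreasing and $I(2\epsilon)\le2I(\epsilon)$, this holds for all small $\epsilon$ with $16$ in place of $8$. Take $L^{1-\beta}=32$ and iterate to get $I(\epsilon)=O(\epsilon^\beta)$. So some net with $O(\epsilon^{\beta-1})$ units has squared error $O(\epsilon^\beta)$, which is statement 2.

For the second implication write $c_\gamma=c_\gamma(\chi f^*)$. We claim that

$$E\|\tilde f_\chi-\chi f^*\|^2\le C\sum_\gamma\min(c_\gamma^2,\lambda)+C\lambda.\tag{17}$$

For later use we prove this under a weaker assumption: $X$ may fall outside $\Omega$, its density on $\Omega$ is at least $p_0v$ with $\delta_n\le v\le1$, and the estimator uses $\lambda=\delta_n/v$.

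The summands in $\bar c_\gamma$ have mean $c_\gamma$, variance at most $C/v$, and size at most $C/(v\sqrt\lambda)$. By Bernstein's probability inequality, for large $K'$ all the computed coefficients satisfy $|\bar c_\gamma-c_\gamma|\le K'\sqrt\lambda/2$, except with probability at most $n^{-d-4}$. When they do, $|\tilde c_\gamma-c_\gamma|\le C\min(|c_\gamma|,\sqrt\lambda)$. Otherwise their total squared error is at most $Cn^{d+3}$.

The omitted coefficients satisfy $|c_\gamma|\le C\sqrt\lambda$. At the high levels this follows from $|c_\gamma|\le C2^{-j/2}$, and for large shifts from the decay of $\psi$. The last term of $\tilde f_\chi$ is unbiased for $\kappa*(\chi f^*)$, with integrated variance at most $C/(nv)$. Lemma 1 now gives (17).

Under statement 2, inequality (14) gives $e_m(\chi f^*)=O(m^{-\alpha})$. The sum in (17) is at most $e_m(\chi f^*)^2+m\delta_n$ for every $m\ge1$. Minimizing over $m$ proves statement 3. ∎

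On a cube the cutoff can be removed, at the cost of an arbitrarily small power of $n$.

**Theorem 4.** Let $\Omega$ be a cube, let $|Y|\le B$, and let $X$ have a known density with $0<p_0\le p\le p_1$ on $\Omega$. There is an estimator $\tilde f$, computed with $O(n^{d+1}\log^dn)$ arithmetic operations and evaluations of fixed functions, such that for every $k\ge0$ and $\epsilon>0$,

$$E\|\tilde f-f^*\|^2\le C\min_{m\ge1}\Big\{\sigma_m(f^*)^2+\frac{m\,n^\epsilon}n\Big\}.\tag{18}$$

The estimator does not depend on $k$ or $\epsilon$. The constant depends only on $d,k,\epsilon,\Omega,B,p_0,p_1$.

**Proof.** Rescale $\Omega$ to $(0,1)^d$. A dyadic decomposition towards the endpoints gives $O(\log n)$ intervals $J\subset(0,1)$ of bounded overlap and smooth functions $\chi_J\ge0$ with the following properties. Their sum is at most one, and equals one on $[1/n,1-1/n]$. Each is supported in the middle half of $J$, and its $i$th derivative is at most $C_i|J|^{-i}$. Products give $O(\log^dn)$ boxes $V$ of bounded overlap, with cutoffs $\chi_V$.

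If the volume $|V|$ is less than $\delta_n$, estimate $\chi_Vf^*$ by zero, with squared error at most $B^2\delta_n$. Otherwise map $V$ affinely onto $(-1/d,1/d)^d$. There the design density is at least $p_0|V|$. Apply the thresholding estimator with $v=|V|$, map the result back, and restrict it to $V$. Call it $\tilde f_V$, and put $\tilde f=\sum_V\tilde f_V$.

Affine maps preserve $\mathcal F_m$. The transported cutoffs have a common compact support and uniformly bounded derivatives, so Theorem 1 holds on all the boxes with one constant. Let $h\in\mathcal F_m$ and $\tau=\min(\epsilon,1)$. In (17), split the coefficients of $\chi_Vf^*$ into those of $\chi_V(f^*-h)$ and $\chi_Vh$, and use

$$\min\big((x+y)^2,\lambda\big)\le2x^2+2\lambda^{1-\tau/2}|y|^\tau.$$

Apply (4) to the first part and Theorem 1 to the second. In the original coordinates the powers of $|V|$ cancel, leaving

$$E\|\tilde f_V-\chi_Vf^*\|^2_{L_2(V)}\le C\|f^*-h\|^2_{L_2(V)}+C(m\delta_n)^{1-\tau/2}\|h\|^\tau+C\delta_n.$$

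Nets with $\|h\|>2B$ approximate $f^*$ worse than zero does, so we may ignore them. The set where $\sum\chi_V\ne1$ has volume at most $2d/n$. Summing over the boxes, and using their bounded overlap,

$$E\|\tilde f-f^*\|^2\le C\sigma_m(f^*)^2+C(\log n)^d\big[(m\delta_n)^{1-\tau/2}+\delta_n\big].$$

The last term is at most $Cmn^{\epsilon-1}$. ∎

**Remark.** The nets in (18) have arbitrary weights and biases, and $f^*$ need not lie in any convex hull. We have not shown that $n^\epsilon$ can be replaced by $\log n$, or that knowledge of the design density can be dispensed with.
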